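# $K$-Receiver Wiretap Channel: How Many Messages Must Be Encoded Jointly at High Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** The secrecy capacity region of the $K$-receiver Gaussian multiple-input multiple-output (MIMO) wiretap channel is achieved by dirty-paper coding, which encodes the messages jointly and in a prescribed order. We determine how much joint encoding an arbitrary code needs at high power. An encoder has *degree* $d$ if its output is a sum of terms, each depending on local randomness and at most $d$ messages. Degree one is superposition, with arbitrary codebooks and artificial noise.

Let the transmitter, receiver $k$, and the eavesdropper have $n_t$, $n_k$, and $n_e\ge1$ antennas. For almost every channel, we find the least degree that approaches the whole region with a vanishing gap as the power grows. It is the largest number of receivers having at most $n_t-n_e$ antennas in total, or one if there is no such receiver. For $K\ge2$, superposition approaches the secrecy sum capacity in this sense if and only if $n_1+\dots+n_K+n_e>n_t$. This criterion fails without an eavesdropper. The converse holds for all codebooks and decoders. The direct part combines a structured artificial noise with weak, separately encoded signals.

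## I. Introduction

In the multi-receiver extension of Wyner's wiretap channel [1], one transmitter serves $K$ receivers and hides all their messages from an outside listener. The Gaussian MIMO secrecy capacity region was found for two receivers in [2], and for any $K$ by Ekrem and Ulukus [3]. It is achieved by dirty-paper coding (DPC) [4] with stochastic encoding. The messages are processed in sequence, and each codeword depends on all earlier ones. Qi, Vaezi, and Poor [5] showed that the weighted sum-rate (WSR) is maximized by encoding in order of decreasing weight, as in the broadcast channel without secrecy.

That rule chooses among DPC schemes. It does not say whether a good code needs an encoding order at all. This matters because, as [5] points out, DPC is hard to implement, while zero-forcing (ZF) can lose considerable rate.

Earlier work compares DPC with particular alternatives. Lee and Jindal [6] computed the high-power loss of ZF and block diagonalization. Fakoorian and Swindlehurst [7] gave conditions under which linear precoding matches secret DPC for two mutually confidential messages. Li, Yang, and Shamai [8] showed that their Gaussian rate-splitting scheme has a bounded gap for two users, but not for three. Şener *et al.* [9] reached the broadcast capacity region with scalar lattices, while keeping successive encoding. These results do not determine what separate encoders can do with arbitrary codebooks, for which interference can be aligned or decoded.

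We settle this question at high power, for almost every channel with $n_e\ge1$. The contributions are the following.

- We find the least number of messages that must be encoded jointly to approach the whole secrecy capacity region (Theorem 1).
- For $K\ge2$, we show that separate encoding approaches the secrecy sum capacity exactly when the receivers and the eavesdropper together have more antennas than the transmitter (Theorem 2).
- We show that the order of [5] is present in every asymptotically optimal code, among the top-weighted receivers that fit in the eavesdropper's null space. This needs distinct weights and, in its full form, nonincreasing antenna numbers (Theorem 3).

For example, take four transmit antennas and three single-antenna receivers. If $n_e=1$, all three messages must be encoded jointly to approach the region. If $n_e=2$, pairs are necessary and sufficient, and the sum capacity needs no joint encoding. If $n_e\ge3$, separate encoding approaches the whole region.

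Several tools are borrowed. Linear codes that act through a sum go back to Körner and Marton [10]. The closest precedent for our scheme is the distributed interference cancellation of Philosof *et al.* [11]. Artificial noise and structured jamming appear in [12] and [13], and our binning analysis follows [14]. The converse uses channel enhancement [3], [15] and the principle that good codes induce nearly optimal output statistics [16].

Section II gives the model and the main results. Section III proves the converses, and Section IV gives the signaling design. Section V treats two receivers and the channel without an eavesdropper. Section VI concludes.

*Notation:* Logarithms are natural, $[l]=\{1,\dots,l\}$, and $[x]^+=\max(x,0)$. For a matrix, $|\cdot|$, $(\cdot)^\dagger$, and $(\cdot)^+$ denote the determinant, conjugate transpose, and pseudoinverse. A set subscript denotes stacking, and $R(\mathcal A)$ and $n(\mathcal A)$ denote sums over $k\in\mathcal A$.

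A signal of block length $N$ is a matrix with $N$ columns. Information quantities of blocks are divided by $N$. Differential entropy is normalized so that $\mathcal{CN}(0,S)$ has entropy $\log|S|$. We write $\langle A,B\rangle=\mathbb E[AB^\dagger]/N$, and $A\to0$ means $\langle A,A\rangle\to0$.

## II. System Model and Main Results

### A. $K$-Receiver Wiretap Channel

The outputs are

$$y_k=H_kx+e_k,\quad k\in[K],\qquad z=Gx+e_0,$$

where $H_k\in\mathbb C^{n_k\times n_t}$ and $G\in\mathbb C^{n_e\times n_t}$ are fixed and known. The noises are independent $\mathcal{CN}(0,I)$.

The messages $M=(M_1,\dots,M_K)$ are independent and uniform, and $M_{-k}$ denotes all of them except $M_k$. The transmitter sends $X=f(M,\omega)$ with $\operatorname{tr}\langle X,X\rangle\le P$. Its local randomness $\omega$ is independent of $M$ and unknown to the other terminals.

Rates are achievable if the error probabilities and the normalized leakage $I(M;Z)$ vanish as $N\to\infty$. The codes of Section IV also make the unnormalized leakage vanish. For nonnegative weights $w$ that sum to one, let $\varphi(P,w)$ be the supremum of the achievable values of $\sum_kw_kR_k$.

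With covariances $Q_k\succeq0$ and $S_k=\sum_{j\ge k}Q_j$, DPC in the order $1,\dots,K$ gives

$$R_k=\log\frac{|I+H_kS_kH_k^\dagger|}{|I+H_kS_{k+1}H_k^\dagger|}-\log\frac{|I+GS_kG^\dagger|}{|I+GS_{k+1}G^\dagger|}.\tag{1}$$

By [3], $\varphi(P,w)$ is the maximum of $\sum_kw_k[R_k]^+$ over all orders and all covariances with $\operatorname{tr}S_1\le P$. Time sharing with silence gives

$$\varphi(P',w)\ge(P'/P)\,\varphi(P,w),\qquad P'\le P.\tag{2}$$

Let $\nu=[n_t-n_e]^+$, and let $\Pi$ be the projector onto $\ker G$. We call the channel *generic* if:

- **(G1)** $H_{\mathcal A}$ and the stacked matrix $[H_{\mathcal A};G]$ have full rank for every $\mathcal A\subseteq[K]$.
- **(G2)** Whenever $n(\mathcal A)\le\nu$, every off-diagonal block of $(H_{\mathcal A}\Pi H_{\mathcal A}^\dagger)^{-1}$ has full rank.

Almost every channel is generic. For (G2), note that this inverse has a density when $H_{\mathcal A}$ is Gaussian.

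The vector $y_{\mathcal A}-H_{\mathcal A}G^+z$ equals $H_{\mathcal A}\Pi x$ plus noise of fixed covariance. Under (G1), every input of power at most $P$ therefore satisfies, as $P\to\infty$,

$$I(X;Y_{\mathcal A}|Z)\le\min\{n(\mathcal A),\nu\}\log P+O(1).\tag{3}$$

By Fano's inequality and secrecy, the right side also bounds $R(\mathcal A)$ for achievable rates.

### B. Degree of an Encoder

An encoder has *degree at most $d$* if

$$X=\sum_{\mathcal T\subseteq[K],\ |\mathcal T|\le d}f_{\mathcal T}(M_{\mathcal T},\omega)$$

for some functions $f_{\mathcal T}$. Neither these functions nor the decoders are restricted. Degree one includes linear precoding of separately coded messages, artificial noise, and time sharing. Degree $K$ includes every encoder.

Let $\varphi_d(P,w)$ be the supremum of the WSRs achievable with degree at most $d$, and put

$$\Delta_d(P)=\max_w\,[\varphi(P,w)-\varphi_d(P,w)].$$

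This is the per-receiver gap between the two rate regions.

### C. Main Results

**Theorem 1.** *For a generic channel with $n_e\ge1$, let*

$$d^*=\max\big\{1,\ \max\{|\mathcal A|:\ n(\mathcal A)\le\nu\}\big\}.$$

*If $d\ge d^*$, then $\Delta_d(P)=O(P^{-c})$ for some $c>0$. If $1\le d<d^*$, then $\liminf_{P\to\infty}\Delta_d(P)>0$.*

*In the latter case, if all $n_k$ are equal, then $\liminf_{P\to\infty}[\varphi(P,w)-\varphi_d(P,w)]>0$ for every $w$ with distinct positive entries.*

**Theorem 2.** *Consider a generic channel with $n_e\ge1$, $K\ge2$, and equal weights. If $n([K])+n_e>n_t$, then $\varphi(P,w)-\varphi_1(P,w)=O(P^{-c})$ for some $c>0$. Otherwise this difference has a positive limit inferior.*

## III. Necessity of the Encoding Order

We need a version of the converse of [3] in which each receiver is given all earlier layers.

**Lemma 1.** *Let $w_1\ge\dots\ge w_K\ge0$. Let $(U_0,\dots,U_K,X)$ be independent of the channel noises, with $\operatorname{tr}\langle X,X\rangle\le P$. Writing $U_{<k}=(U_0,\dots,U_{k-1})$, we have*

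$$\sum_kw_k\big[I(U_k;Y_k|U_{<k})-I(U_k;Z|U_{<k})\big]\le\varphi(P,w).$$

*Proof:* See Appendix A. ∎

A sequence of codes with $P\to\infty$ is *$w$-optimal* if

$$\sum_kw_kR_k\ge\varphi(P,w)-o(1),\qquad H(M_k|Y_k)\to0,\qquad I(M;Z)\to0.$$

If $\liminf[\varphi(P,w)-\varphi_d(P,w)]=0$, taking long enough blocks gives such a sequence of degree at most $d$.

With $\mu=\mathbb E[A|U]$, the maximum-entropy bound reads $h(A|U)\le\log|\langle A,A\rangle-\langle\mu,\mu\rangle|$. Hence

$$\langle A,A\rangle\to J\succ0,\quad h(A|U)\ge\log|J|-o(1)\quad\Longrightarrow\quad\mathbb E[A|U]\to0.\tag{4}$$

Set $w_{K+1}=0$, and suppose that

$$w_1\ge\dots\ge w_K,\qquad w_m>w_{m+1},\qquad n([m])\le\nu.\tag{5}$$

Factor $H_{[m]}\Pi=L\Theta$, where $L$ is invertible and block lower triangular, and $\Theta=[\Theta_1;\dots;\Theta_m]$ has orthonormal rows. We call $\Theta_lX$ the $l$th *layer* of the transmitted signal.

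Let $D=\operatorname{diag}(w_1I_{n_1},\dots,w_mI_{n_m})$. Denote leading principal block submatrices by $L_{[l]}$, $D_{[l]}$, and so on. Put $\tau=\sqrt P$, and define *coarse outputs* $\hat Y_k$ and $\hat Z$ by adding fresh white Gaussian noise of variance $\tau$ to $H_kX$ and $GX$.

**Lemma 2.** *Assume (G1) and (5). For every $w$-optimal sequence there are numbers $q$, with $\liminf q/P>0$, such that the following hold.*

*(a) The signal $\xi=(qD)^{-1/2}L^{-1}\hat Y_{[m]}$ satisfies $\langle\xi,\xi\rangle\to I$ and $\xi_k-\Theta_kX/\sqrt{qw_k}\to0$.*

*(b) If $l\le m$ and $w_l>w_{l+1}$, then $I(X;\hat Y_{[l]}|M_{[l]})\to0$.*

*(c) For such $l$, put $J=(L_{[l]}D_{[l]}L_{[l]}^\dagger)^{-1}$ and $\zeta=J\hat Y_{[l]}/\sqrt q$. Then $\langle\zeta,\zeta\rangle\to J$, and for every $k\le l$,*

$$h(\zeta_k|M_{-k},\omega)\ge\log|J_{kk}|-o(1),\qquad\mathbb E[\zeta_k|M_{-k},\omega]\to0.$$

*Proof:* Let $S=\langle X,X\rangle$, and let $\Pi'$ project onto $\ker G\cap\ker H_{[m]}$. Define

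$$\kappa=\sum_{k\le m}w_kn_k,\qquad q=\frac{P-\operatorname{tr}\Pi'S}{\kappa},\qquad g_k=\log|qw_kL_{kk}L_{kk}^\dagger|.$$

*Step 1: The size of $q$.* In (1), let $Q_k$ be $P/n_t$ times the projector onto the part of the row space of $H_{[k]}\Pi$ orthogonal to that of $H_{[k-1]}\Pi$. This meets (3) within $O(1)$ for all the sets $[l]$ at once.

Since $\sum_kw_kR_k=\sum_l(w_l-w_{l+1})R([l])$, a $w$-optimal sequence must have $R([m])\ge n([m])\log P-O(1)$. On the other hand,

$$R([m])\le n([m])\log(1+\|H_{[m]}\|^2\kappa q)+o(1).$$

Thus $\liminf q/P>0$.

*Step 2: Replacing the first $m$ layers.* Put

$$W=(\hat Z,\hat Y_{[m]}),\qquad a_k=h(Y_k|M_{[m]},W),\qquad\epsilon_l=I(X;\hat Y_{[l]}|M_{[l]},Z).$$

For $k\le m$, let $U_k$ be a fresh i.i.d. $\mathcal{CN}(0,qw_kI_{n_k})$ signal. Form the new input

$$X'=X-[G;H_{[m]}]^+W+\sum_{k\le m}\Theta_k^\dagger U_k.$$

The first two terms sum to $\Pi'X$ plus independent noise, so $X'$ has power $P+O(\tau)$. Apply Lemma 1 to $X'$ with $U_0=(M_{[m]},W)$ and $U_k=M_k$ for $k>m$. By (2) and (3), its right side is at most $\varphi(P,w)+o(1)$.

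For $k\le m$, we have $G\Theta_k^\dagger=0$, and $H_k\Theta_j^\dagger=0$ for $j>k$. The $k$th bracket in Lemma 1 is therefore at least $h(L_{kk}U_k)-a_k=g_k-a_k$.

For $k>m$, the bracket is

$$H(M_k|M_{[k-1]},W,Z)-o(1)\ge R_k-I(M_k;W|M_{[k-1]},Z)-o(1).$$

The subtracted mutual informations sum to at most

$$I(X;W|M_{[m]},Z)\le\epsilon_m+n_e\log(1+1/\tau).$$

Using $w$-optimality, the rates with $k>m$ cancel, and

$$\sum_{k\le m}w_k(R_k+a_k)\ge\sum_{k\le m}w_kg_k-w_{m+1}\epsilon_m-o(1).\tag{6}$$

*Step 3: A matching upper bound.* For $k\le m$, decodability gives

$$H(M_k|\hat Y_k)\le h(Y_k|\hat Y_k)-h(Y_k|\hat Y_k,M_k)+o(1)\le n_k\log\tau-a_k+o(1).\tag{7}$$

Secrecy gives

$$R([l])\le I(M_{[l]};\hat Y_{[l]}|Z)+\sum_{k\le l}H(M_k|\hat Y_k)+o(1).$$

The mutual information here equals $h(\hat Y_{[l]}|Z)-n([l])\log\tau-\epsilon_l$.

Let $\Xi$ be the second-moment matrix of $L^{-1}(\hat Y_{[m]}-H_{[m]}G^+Z)/\sqrt q$. Then $\Xi=\Theta S\Theta^\dagger/q+o(1)$, so $\operatorname{tr}\Xi\le\kappa+o(1)$. The maximum-entropy bound and (7) yield

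$$\sum_{k\le l}(R_k+a_k)\le\sum_{k\le l}g_k+\log\frac{|\Xi_{[l]}|}{|D_{[l]}|}-\epsilon_l+o(1).\tag{8}$$

Set $\delta_l=w_l-w_{l+1}$ for $l<m$, and $\delta_m=w_m$. Multiply (8) by $\delta_l$, sum over $l$, and compare with (6):

$$\sum_{l\le m}(w_l-w_{l+1})\epsilon_l\le\sum_{l\le m}\delta_l\log\frac{|\Xi_{[l]}|}{|D_{[l]}|}+o(1).$$

By Fischer's inequality, the sum on the right is at most

$$\sum_kw_k\log|\Xi_{kk}/w_k|\le\operatorname{tr}\Xi-\kappa.$$

Since $\delta_m>0$, equality holds throughout only for $\Xi=D$. Compactness now gives $\Xi\to D$, and $\epsilon_l\to0$ whenever $w_l>w_{l+1}$. For these $l$, (6) and (8) also give

$$\sum_{k\le l}(R_k+a_k)=\sum_{k\le l}g_k+o(1).\tag{9}$$

Moreover, $\operatorname{tr}(I-\Pi)S\le\kappa q-\operatorname{tr}\Theta S\Theta^\dagger=o(q)$. This proves (a).

*Step 4: Removing the eavesdropper's output.* Fix $l\le m$ with $w_l>w_{l+1}$, and let

$$b=\sum_{k\le l}H(M_k|\hat Y_k)-H(M_{[l]}|\hat Y_{[l]})\ge0.$$

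By (7) and (9),

$$I(M_{[l]};\hat Y_{[l]})\ge\sum_{k\le l}g_k-n([l])\log\tau+b-o(1).$$

We also have the identity

$$I(X;\hat Y_{[l]})=\sum_{k\le l}g_k-n([l])\log\tau+h(\xi_{[l]}).$$

Subtracting gives $b+I(X;\hat Y_{[l]}|M_{[l]})\le h(\xi_{[l]})+o(1)$. By (a), $h(\xi_{[l]})\le o(1)$. Hence all three quantities tend to zero, which proves (b).

*Step 5: Conditioning on the other messages.* The limit $\langle\zeta,\zeta\rangle\to J$ follows from (a). Let $\mathcal O=[l]\setminus\{k\}$. Use $h(\xi_{[l]})\to0$, the maximum-entropy bound for $\hat Y_{\mathcal O}$, and the Schur determinant formula to obtain

$$h(\hat Y_k/\sqrt q\,|\,\hat Y_{\mathcal O})\ge-\log|J_{kk}|-o(1).$$

Equivalently, $h(\zeta_k|\hat Y_{\mathcal O})\ge\log|J_{kk}|-o(1)$.

Further conditioning on $(M_{-k},\omega)$ costs only $o(1)$. Indeed,

$$I(\hat Y_k;M_{\mathcal O}|\hat Y_{\mathcal O})=H(M_{\mathcal O}|\hat Y_{\mathcal O})-H(M_{\mathcal O}|\hat Y_{[l]})\le b.$$

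Also, $\Omega=(M_{l+1},\dots,M_K,\omega)$ is independent of $M_{[l]}$, so

$$I(\hat Y_k;\Omega|M_{\mathcal O},\hat Y_{\mathcal O})\le I(\Omega;M_{[l]},\hat Y_{[l]})\le I(X;\hat Y_{[l]}|M_{[l]}).$$

Both bounds vanish by Step 4. Together with (4), this proves (c). ∎

**Theorem 3.** *Consider a generic channel and weights satisfying (5), with $w_1>\dots>w_m$. Every $w$-optimal sequence has the following properties for each $l\le m$.*

1. *The power of the layer $\Theta_lX$ is eventually at least a fixed positive fraction of $P$.*
2. *$I(X;\hat Y_{[l]}|M_{[l]})\to0$.*
3. *$P^{-1/2}\,\mathbb E[\Theta_lX|M_{-k},\omega]\to0$ for every $k\le l$ with $n_k\ge n_l$.*

*Proof:* Lemma 2 gives the first two claims. In the notation of Lemma 2(c),

$$\zeta_k=\sum_{i=k}^lB_{ki}\xi_i,\qquad B_{ki}=w_i^{-1/2}\big((L^{-1})_{ik}\big)^\dagger.\tag{10}$$

Since $B_{ll}$ is invertible and $J_{ll}=B_{ll}B_{ll}^\dagger$, we get

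$$h(\xi_l|M_{-l},\omega)\ge-o(1).\tag{11}$$

By (4), this settles the third claim for $k=l$.

Let $k<l$ and $\mu=\mathbb E[\xi_l|M_{-k},\omega]$. Form $\xi_l'$ by replacing $M_k$ with an independent copy $M_k'$ and drawing fresh noise. Then $\langle\xi_i,\mu\rangle=\langle\xi_i,\xi_l'\rangle$.

Put $\mathcal F=(M_{-l},M_k',\omega)$. Applying (11) to the copy gives $h(\xi_l'|\mathcal F)\ge-o(1)$. Furthermore,

$$I(\xi_l';\hat Y_{[l-1]}|\mathcal F)\le I(X;\hat Y_{[l-1]}|\mathcal F)\le I(X;\hat Y_{[l-1]}|M_{[l-1]})\to0.$$

Thus $h(\xi_l'|\hat Y_{[l-1]})\ge-o(1)$, and (4) gives $\mathbb E[\xi_l'|\hat Y_{[l-1]}]\to0$. For $i<l$, the signal $\xi_i$ is a function of $\hat Y_{[l-1]}$, so $\langle\xi_i,\mu\rangle\to0$.

Lemma 2(c) also gives $\langle\zeta_k,\mu\rangle\to0$. Since $\langle\xi_l,\mu\rangle=\langle\mu,\mu\rangle$, equation (10) leaves

$$B_{kl}\langle\mu,\mu\rangle\to0.$$

The $(k,l)$ block of $(H_{[l]}\Pi H_{[l]}^\dagger)^{-1}$ is $\sqrt{w_l}\,B_{kl}L_{ll}^{-1}$. By (G2) and $n_k\ge n_l$, the matrix $B_{kl}$ is injective. Hence $\mu\to0$, and Lemma 2(a) completes the proof. ∎

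*Remark 1.* Theorem 3 describes an encoding order without reference to a particular scheme. The first $l$ messages fix the first $l$ layers, at coarse resolution and up to a vanishing rate. If the antenna numbers are nonincreasing, redrawing any one of those messages makes layer $l$ asymptotically uncorrelated with its previous value.

*Proof of the converse in Theorem 1:* Let $1\le d<d^*$ and $m=d^*$. Relabel the receivers so that $n([m])\le\nu$ and $n_1\ge\dots\ge n_m$, and choose strictly decreasing positive weights. If all $n_k$ are equal, any distinct positive weights can be treated in this way.

Suppose a $w$-optimal sequence of degree at most $d$ exists, and put $F=\Theta_mX$. For fixed $\omega$, take the orthogonal Efron–Stein decomposition $F=\sum_{\mathcal T}F^{\mathcal T}$ [17]. Its components vanish for $|\mathcal T|>d$, and $F-\mathbb E[F|M_{-k},\omega]=\sum_{\mathcal T\ni k}F^{\mathcal T}$. Therefore

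$$\sum_{k\le m}\mathbb E\big\|F-\mathbb E[F|M_{-k},\omega]\big\|^2\le d\,\mathbb E\|F\|^2.$$

By Theorem 3, the left side is $(m-o(1))\mathbb E\|F\|^2$. This contradicts $d<m$. ∎

*Proof of the converse in Theorem 2:* Here $n([K])\le\nu$. Suppose a $w$-optimal sequence of degree one exists. Write $X=f_0(\omega)+\sum_kf_k(M_k,\omega)$ with $\mathbb E[f_k|\omega]=0$, and apply Lemma 2 with $l=m=K$.

Up to vanishing noise, $\zeta_k$ is a linear function $A_kX$ of the input. Since $\mathbb E[\zeta_k|M_{-k},\omega]\to0$, we have $\zeta_k-A_kf_k\to0$. The signals $f_1$ and $f_2$ are uncorrelated, so $J_{12}=0$. But $J$ is a positive multiple of $(H_{[K]}\Pi H_{[K]}^\dagger)^{-1}$, which contradicts (G2). ∎

## IV. Signaling Design

### A. Linear Binning Across Separate Encoders

All Gaussian vectors below are centered and proper. Each receiver will decode a sum of lattice points, with at most one point from each encoder. Its message is a linear function of that sum.

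**Lemma 3.** *Let $(x_j,(u_{jk})_{k\in\mathcal K_j})$, $j=0,1,\dots$, be finitely many independent Gaussian vectors, with each $(u_{jk})_{k\in\mathcal K_j}$ of nonsingular covariance. Put*

$$\bar x=\sum_jx_j,\quad\bar u_k=\sum_{j:\,k\in\mathcal K_j}u_{jk},\quad\bar y_k=H_k\bar x+e_k,\quad z_j=G\sum_{i\le j}x_i+e_0.$$

*Assign each message $k$, of rate $R_k>0$, to one index $j$ with $k\in\mathcal K_j$. Suppose that $\mathbb E\|\bar x\|^2<P$ and*

$$\sum_{k\in\mathcal A}\big[R_k+h(\bar u_k|\bar y_k)\big]<h(u_{j\mathcal A}|z_j)\tag{12}$$

*for every $j$ and every nonempty $\mathcal A\subseteq\mathcal K_j$. Then the rates are achievable by a sum of encoders, the $j$th of which uses only its own messages and its own independent randomness.*

*Proof:* See Appendix B. ∎

Let $(x,u_1,\dots,u_K)$ be Gaussian, with $\mathbb E\|x\|^2\le P$, $\dim u_k\le n_t+n_k$, and $u_{[K]}$ of nonsingular covariance. Define the secrecy form of Marton's rate function [18],

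$$\rho(\mathcal A)=h(u_{\mathcal A}|z)-\sum_{k\in\mathcal A}h(u_k|y_k).$$

We call $R\ge0$ a *binning point* at power $P$ if, for some such vector, $R(\mathcal A)\le\rho(\mathcal A)$ for all $\mathcal A$ within the support of $R$. Since $\rho(\mathcal A)\le I(x;y_{\mathcal A}|z)$, the right side of (3) bounds both $\rho(\mathcal A)$ and $R(\mathcal A)$.

The positive part of (1) is a binning point. To see this, take $x=\sum_kQ_k^{1/2}s_k$ with independent standard Gaussian $s_k$, and use Costa's choice

$$u_k=s_k+F_kH_k\sum_{j<k}Q_j^{1/2}s_j.$$

Here $F_k$ is the linear minimum mean-square error (MMSE) estimator of $s_k$ from $H_k\sum_{j\ge k}Q_j^{1/2}s_j+e_k$. Then $h(u_k|y_k)=h(s_k|y_k,s_{[k-1]})$ and $h(u_k|u_{[k-1]},z)=h(s_k|z,s_{[k-1]})$. Hence (1) equals

$$h(u_k|u_{[k-1]},z)-h(u_k|y_k).\tag{13}$$

Conditioning reduces entropy, so the sum of (13) over $\mathcal A$ is at most $\rho(\mathcal A)$, with equality for $\mathcal A=[K]$. This last statement holds for any auxiliaries and any order.

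### B. Removing Messages from the Joint Encoder

Let $\Pi_{\mathcal S}$ project onto $\ker H_{\mathcal S}$, with $\Pi_\emptyset=I$.

**Proposition 1.** *Fix the channel and $\delta>0$. There is $c>0$ such that the following holds for all large $P$. Let $R$ be a binning point at power $P$, and let $\mathcal S\subseteq[K]$ satisfy*

$$R(\mathcal A)\le\big(\operatorname{rank}H_{\mathcal A}\Pi_{\mathcal S}-\delta\big)\log P\tag{14}$$

*for every nonempty $\mathcal A$ disjoint from $\mathcal S$. Then the rates $[R_k-O(P^{-c})]^+$ are achievable with power $P+O(P^{1-c})$ by an encoder*

$$X=f_0(M_{\mathcal S},\omega_0)+\sum_{j\notin\mathcal S}f_j(M_j,\omega_j)$$

*with independent $\omega_j$. All constants depend only on the channel and $\delta$.*

*Proof:* Receivers left with zero rate are omitted. Put $\eta=P^{-c}$, and let $e_k'$ and $e_{jk}$ be fresh standard Gaussian vectors. Enlarge the auxiliaries to

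$$v_k=\big(u_k,\ H_kx+\eta^{-1/2}e_k'\big).\tag{15}$$

Let $\tilde F_k$ be the MMSE estimator of $u_k$ from $y_k$, stacked on the identity. Let $\Gamma_k\succ0$ be the covariance of $v_k-\tilde F_ky_k$. Fischer's inequality gives

$$\log|\Gamma_k|\le h(u_k|y_k)+n_k\log(1+1/\eta).$$

Also $h(v_{\mathcal A}|z)\ge h(u_{\mathcal A}|z)+n(\mathcal A)\log(1/\eta)$. Thus

$$h(v_{\mathcal A}|z)-\sum_{k\in\mathcal A}\log|\Gamma_k|\ge\rho(\mathcal A)-n(\mathcal A)\eta.\tag{16}$$

Draw an independent masking signal $a\sim\mathcal{CN}(0,\eta PI)$. In Lemma 3, let encoder $0$ carry $M_{\mathcal S}$ and use

$$x_0=x+a,\qquad u_{0k}=v_k+\tilde F_kH_ka\quad\text{for all }k.$$

For $j\notin\mathcal S$, let encoder $j$ carry $M_j$ and use

$$x_j\sim\mathcal{CN}(0,\eta P\Pi_{\mathcal S}),\qquad u_{jk}=\tilde F_kH_kx_j+(\eta\Gamma_k)^{1/2}e_{jk}\quad\text{for }k\notin\mathcal S.$$

The total power is at most $P+O(\eta P)$.

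The signals $a$ and $x_j$, $j\ge1$, cancel from $\bar u_k-\tilde F_k\bar y_k$. For $k\in\mathcal S$, this uses $H_kx_j=0$. The remainder has covariance at most $(1+K\eta)\Gamma_k$, so

$$h(\bar u_k|\bar y_k)\le\log|\Gamma_k|+O(\eta).\tag{17}$$

Conditioning on $a$ gives $h(u_{0\mathcal A}|z_0)\ge h(v_{\mathcal A}|z)$. By (16) and (17), condition (12) holds for encoder $0$ after each rate is reduced by $O(\eta)$.

For $j\ge1$, the output $z_j$ depends on $x_j$ only through $x_j+a$. Given $x_j+a$, the covariance of $x_j$ is $\eta P\Pi_{\mathcal S}/2$. The second component of $u_{jk}$ is $H_kx_j$ plus noise of covariance $(1+\eta)I\preceq2I$. With $r=\sum_k\dim v_k$, we obtain

$$\begin{aligned}h(u_{j\mathcal A}|z_j)&\ge h(u_{j\mathcal A}|x_j)+I(x_j;u_{j\mathcal A}|x_j+a)\\&\ge\sum_{k\in\mathcal A}\log|\Gamma_k|+r\log\eta+\log\Big|I+\frac{\eta P}{4}H_{\mathcal A}\Pi_{\mathcal S}H_{\mathcal A}^\dagger\Big|\\&\ge\sum_{k\in\mathcal A}\log|\Gamma_k|+\big(\operatorname{rank}H_{\mathcal A}\Pi_{\mathcal S}-c(r+n_t)\big)\log P-O(1).\end{aligned}$$

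The number $r$ is bounded in terms of the antenna numbers. Choose $c$ so that $c(r+n_t)\le\delta/2$. Then (14) and (17) give (12) for large $P$. ∎

*Proof of achievability in Theorem 1:* For any $w$, take a binning point $R$ that attains $\varphi(P,w)$. Set $\delta=1/(2K+2)$ and

$$\mathcal S=\{k:\ R_k>(n_k-\delta)\log P\}.$$

By (3), $n(\mathcal S)-K\delta\le\nu+o(1)$. For large $P$ this forces $n(\mathcal S)\le\nu$, and hence $|\mathcal S|\le d^*$.

Let $\mathcal A$ be nonempty and disjoint from $\mathcal S$. Then $R(\mathcal A)\le(n(\mathcal A)-\delta)\log P$. Because $n_e\ge1$, we have $\nu\le n_t-1$. Applying (3) to $\mathcal A\cup\mathcal S$ gives

$$R(\mathcal A)\le\big(n_t-n(\mathcal S)-1+K\delta\big)\log P+O(1).$$

By (G1), the rank in (14) is $\min\{n(\mathcal A),n_t-n(\mathcal S)\}$, so (14) holds.

Proposition 1 now gives a code of degree at most $d^*$. To meet the power constraint, start from power $P-O(P^{1-c})$. By (2), this costs $O(P^{-c}\log P)$, which is absorbed by decreasing $c$. All estimates are uniform in $w$. ∎

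*Proof of achievability in Theorem 2:* Here $n([K])>\nu$. We spread the optimal sum rate so that every receiver has room to spare.

Start from sum-rate-optimal DPC auxiliaries and enlarge them as in (15), with $\eta=P^{-1/(2n([K]))}$. The optimal rates (1) can be taken nonnegative, as shown in Appendix A. By (16), the new rate function $\rho'$ has $\rho'([K])$ at least the secrecy sum capacity minus $O(\eta)$.

For each $k$, form the vector (13) from the $v_j$, using an order in which $k$ is last. Its $k$th coordinate is

$$I(v_k;y_k)-I(v_k;v_{-k},z)\le I(x;y_k|v_{-k},z)=h(y_k|v_{-k},z).$$

By (G1), the common kernel of $G$ and all $H_j$ with $j\ne k$ has dimension at most $n_k-1$. Outside this kernel, $(v_{-k},z)$ determines $x$ up to noise of variance $O(1/\eta)$. The coordinate is therefore at most

$$(n_k-1)\log P+n_k\log(1/\eta)+O(1)\le(n_k-\tfrac12)\log P+O(1).$$

In the other vectors, the $k$th coordinate is at most $\rho'(\{k\})\le n_k\log P+O(1)$.

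Average the $K$ vectors and take the positive part. The result is a binning point $R$ with $R([K])\ge\rho'([K])$ and

$$R_k\le\Big(n_k-\frac1{2K}\Big)\log P+O(1),\qquad R([K])\le(n_t-1)\log P+O(1).$$

Thus (14) holds with $\mathcal S=\emptyset$ and $\delta=1/(3K)$. Apply Proposition 1 and adjust the power as before. ∎

*Remark 2.* In this code, the terms that depend on messages use only a vanishing fraction of the power budget. The term $f_0(\omega_0)$ is a structured artificial noise. It still requires joint binning across receivers, but it can be generated before any message arrives.

## V. Two-Receiver Case and the Role of the Eavesdropper

For $K=2$, the two thresholds coincide.

**Corollary 1.** *For a generic two-receiver channel with $n_e\ge1$, degree-one encoders approach the whole secrecy capacity region as $P\to\infty$ if $n_1+n_2+n_e>n_t$. Otherwise they stay a positive distance below the secrecy sum capacity.*

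The loss can sometimes be found exactly.

**Example 1.** Let $H_1$ and $H_2$ be unit row vectors with $H_kG^\dagger=0$ and $H_1H_2^\dagger=\alpha\in[0,1/2]$. Secrecy is then free. By uplink–downlink duality [19], the sum capacity is $\log(P^2(1-\alpha^2)/4)+o(1)$.

For a degree-one code, write $X=f_0+f_1+f_2$ as in Section III, and let $\Sigma_k=\langle f_k,f_k\rangle$. Give $\omega$ to both receivers, and give $(M_1,Y_1)$ to receiver 2. Up to Fano terms,

$$\begin{aligned}R_1+R_2&\le h(Y_1|\omega)+h(Y_2-2\alpha Y_1|M_1,\omega)\\&\le\log\big(1+H_1(\Sigma_1+\Sigma_2)H_1^\dagger\big)+\log(2+V\Sigma_2V^\dagger),\end{aligned}$$

where $V=H_2-2\alpha H_1$.

The nonzero eigenvalues of $H_1^\dagger H_1+H_2^\dagger H_2+V^\dagger V$ are $1+2\alpha^2\le2(1-\alpha^2)$. Average the bound with its counterpart for swapped receivers. Concavity of the logarithm gives

$$R_1+R_2\le2\log\frac{3+(1-\alpha^2)P}{2}.$$

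ZF attains this within $o(1)$. It is therefore asymptotically the best degree-one scheme, and the sum-rate loss tends to $-\log(1-\alpha^2)$.

The next result shows that the criterion of Theorem 2 fails when $n_e=0$.

**Proposition 2.** *Suppose there is no eavesdropper, every receiver has one antenna, and $2\le n_t\le K<n_t^2$. For almost every channel, degree-one encoders stay a positive distance below the sum capacity as $P\to\infty$.*

*Proof:* Choose a probability vector $p$ that maximizes the determinant of $A=n_t\sum_kp_kH_k^\dagger H_k$. First-order optimality gives $H_kA^{-1}H_k^\dagger\le1$ [20]. By duality [19], the sum capacity is at least $\log|PA/n_t|$.

Let $\hat X$ be $X$ plus independent $\mathcal{CN}(0,A^{-1})$ noise. Each $M_k$ can be decoded from $H_k\hat X$. Along a sequence of codes with vanishing gap, $\xi=\sqrt{n_t/P}\,\hat X$ therefore satisfies

$$h(\xi|\omega)\ge-o(1),\qquad\operatorname{tr}\langle\xi,\xi\rangle\le n_t+o(1).$$

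Hence $\langle\xi,\xi\rangle\to I$ and $\mathbb E[\xi|\omega]\to0$.

Let $\xi^\perp$ denote the coordinates of $\xi$ orthogonal to $H_k^\dagger$. Then

$$h(\xi^\perp|M_k,\omega)\ge h(\xi^\perp|H_k\xi,\omega)-H(M_k|H_k\xi)\ge-o(1).$$

By (4), $\mathbb E[\xi^\perp|M_k,\omega]\to0$. For a degree-one code, each of the uncorrelated terms $f_k/\sqrt P$ thus lies asymptotically along $H_k^\dagger$. It follows that $I$ is in the real span of the matrices $H_k^\dagger H_k$.

Rank-one positive semidefinite matrices span the $n_t^2$-dimensional space of Hermitian matrices. Since $K<n_t^2$, the matrices $I,H_1^\dagger H_1,\dots,H_K^\dagger H_K$ are linearly independent for some channel, and hence for almost every channel. This is a contradiction. ∎

**Example 2.** Take $n_t=3$, $n_e=1$, and three single-antenna receivers. For almost every channel, superposition approaches the secrecy sum capacity, by Theorem 2. If the signal is confined to $\ker G$, the channel becomes a two-antenna broadcast channel with no eavesdropper. By Proposition 2, superposition then misses even the sum capacity of that restricted channel. Thus a superposition code that approaches the secrecy sum capacity must transmit in a direction the eavesdropper hears.

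## VI. Conclusions

For almost every Gaussian MIMO multi-receiver wiretap channel, antenna counts determine how many messages must be encoded jointly to approach the secrecy capacity region at high power. The answer is the number of receivers that fit in the eavesdropper's null space, with a minimum of one. When they do not all fit, separately encoded messages and a structured artificial noise approach the secrecy sum capacity.

The results concern how the signal depends on the messages, and they do not bound computational cost. We have not determined the least degree at a fixed finite power. For the sum capacity with $K\ge3$ and $n([K])\le\nu$, we have shown only that the least degree lies between $2$ and $K$.

## Appendix A: Proof of Lemma 1

We adapt the enhancement method of [3], [15], working conditionally on $Z$. Receivers with zero weight are omitted.

For $T\succeq0$, define $\gamma_T(C)=C(I+TC)^{-1}$. This maps the Hermitian matrices with $I+T^{1/2}CT^{1/2}\succ0$ bijectively onto those with $I-T^{1/2}ET^{1/2}\succ0$. Both sets are convex, and the derivatives of the map and its inverse are congruences. Hence both maps preserve the semidefinite order. Direct calculation gives

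$$\gamma_{T+\Delta}=\gamma_\Delta\circ\gamma_T,\qquad|I+(T+\Delta)C|=|I+\Delta\gamma_T(C)|\,|I+TC|.\tag{18}$$

Fix $\varepsilon>0$, and put

$$S=\langle X,X\rangle+\varepsilon I,\qquad B=G^\dagger G,\qquad D_k=H_k^\dagger H_k-B,\qquad T_0=\gamma_B(S).$$

The map $\gamma_B$ takes the matrix interval $[0,S]$ onto $[0,T_0]$. For $T=\gamma_B(S')$, we have

$$|I+TD_k|=\frac{|I+H_kS'H_k^\dagger|}{|I+GS'G^\dagger|}>0.$$

Maximizing the weighted sum of (1) subject to $S_1\preceq S$ is therefore the problem

$$v=\max\sum_kw_k\log\frac{|I+T_kD_k|}{|I+T_{k+1}D_k|},\qquad T_0\succeq T_1\succeq\dots\succeq T_{K+1}=0.$$

*Enhancement.* The feasible set is compact and convex with nonempty interior, so the Karush–Kuhn–Tucker conditions hold at a maximizer. Put $\Delta_k=T_k-T_{k+1}$. There are multipliers $\Lambda_0,\dots,\Lambda_K\succeq0$, with $\Lambda_k\Delta_k=0$, for which

$$E_k=\gamma_{T_k}(D_k)+\Lambda_k/w_k,\qquad E_k'=\gamma_{T_{k+1}}(D_k)+\Lambda_k/w_k$$

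satisfy

$$w_1E_1=\Lambda_0,\qquad w_{k+1}E_{k+1}=w_kE_k'.\tag{19}$$

By (18) and $\Lambda_k\Delta_k=0$, we have $|I+t\Delta_kE_k'|>0$ for $0\le t\le1$. So $E_k'$ is in the domain of $\gamma_{\Delta_k}$, and the same identities give $E_k=\gamma_{\Delta_k}(E_k')$. Starting from $E_1\succeq0$, induction shows that all $E_k$ and $E_k'$ are positive semidefinite. In particular, the optimal rates $\log|I+\Delta_kE_k'|$ are nonnegative, and $v\le\varphi(\operatorname{tr}S,w)$.

We next construct $C_k\succeq0$ with $\gamma_{T_{k+1}}(C_k)=E_k'$. Start with $C_K=E_K'$. Given $C_{k+1}$, equations (18) and (19) give

$$\gamma_{T_{k+1}}(C_{k+1})=E_{k+1}\succeq E_k'\succeq0.$$

Thus $E_k'$ is in the range of $\gamma_{T_{k+1}}$, which defines $C_k$. By construction,

$$C_k\succeq D_k,\qquad w_k\gamma_{T_{k+1}}(C_k)=w_{k+1}\gamma_{T_{k+1}}(C_{k+1}).\tag{20}$$

By (18), replacing each $D_k$ with $C_k$ leaves the objective unchanged at the maximizer.

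*The information bound.* For $C\succeq0$, let $Y(C)$ be $C^{1/2}X$ plus fresh standard Gaussian noise. Put

$$\Phi_k(C)=I(X;Y(C)|Z,U_0,\dots,U_k).$$

Since $H_k^\dagger H_k\preceq B+C_k$, the output $Y_k$ is stochastically degraded with respect to $(Z,Y(C_k))$. The $k$th bracket in the lemma is therefore at most $\Phi_{k-1}(C_k)-\Phi_k(C_k)$. The weighted sum is at most

$$w_1\Phi_0(C_1)+\sum_{k<K}\big[w_{k+1}\Phi_k(C_{k+1})-w_k\Phi_k(C_k)\big].\tag{21}$$

Linear estimation of $X$ from $Z$ has average error covariance at most $T_0$. Since $\Delta_0E_1=0$,

$$\Phi_0(C_1)\le\log|I+T_0C_1|=\log|I+T_1C_1|.$$

Put $\theta=w_{k+1}/w_k$. If $\theta=1$, then $C_k=C_{k+1}$ and the $k$th bracket of (21) is zero. Otherwise, (20) shows that $C_k$ and $C_{k+1}$ have the same range. Compress $X$ and all matrices to that range. There,

$$C_k^{-1}+T_{k+1}=\theta^{-1}(C_{k+1}^{-1}+T_{k+1}).$$

Let $V$ be $X$ plus Gaussian noise of covariance $C_{k+1}^{-1}$. Let $V'$ be independent Gaussian noise of covariance $C_k^{-1}-C_{k+1}^{-1}$. The entropy power inequality [21] states that

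$$h(V+V')\ge\theta h(V/\sqrt\theta)+(1-\theta)h(V'/\sqrt{1-\theta}).$$

Apply it for each value of $(Z,U_0,\dots,U_k)$. Equality holds when $X$ is i.i.d. $\mathcal{CN}(0,T_{k+1})$, because the two rescaled variables then have the same Gaussian law. The $k$th bracket of (21) is thus at most

$$w_{k+1}\log|I+T_{k+1}C_{k+1}|-w_k\log|I+T_{k+1}C_k|.$$

Summing shows that (21) is at most $v$. Let $\varepsilon\to0$ and use (2). ∎

## Appendix B: Proof of Lemma 3

*Quantization.* Divide the real and imaginary coordinates of each $u_{jk}$ by a step $\beta$, and round down. Put $\lambda=\log(\pi e/\beta^2)$.

Given $z_j$, the rounded version of $u_{j\mathcal A}$ has entropy at least $h(u_{j\mathcal A}|z_j)+\lambda\dim u_{j\mathcal A}$. Given $\bar y_k$, the sum over $j$ of the rounded $u_{jk}$ has entropy at most

$$h(\bar u_k|\bar y_k)+\lambda\dim\bar u_k+o(1)\qquad(\beta\to0).$$

For the second bound, add a uniform point of the unit cube and multiply by $\beta$. The result is within $O(\beta)$ of $\bar u_k$, and the maximum-entropy bound applies.

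Fix a small $\beta$, and reduce the rounded vectors modulo a prime $p$. Call the results $t_{jk}$, and put $t_k=\sum_jt_{jk}$ over $\mathbb F_p$. The rounded vectors have finite entropy, so the entropy lost in this reduction vanishes as $p\to\infty$. For large $p$, condition (12) gives numbers $R_k'>H(t_k|\bar y_k)$ with

$$\sum_{k\in\mathcal A}(R_k+R_k')<H(t_{j\mathcal A}|z_j).\tag{22}$$

*Hashing.* Take $N$ i.i.d. copies of all variables. Let $\Psi_k$ be independent, uniformly random matrices over $\mathbb F_p$. Each has an upper block of $\lceil NR_k/\log p\rceil$ rows and a lower block of $\lceil NR_k'/\log p\rceil$ rows. Put $\sigma_{jk}=\Psi_kt_{jk}^N$ and $\sigma_j=(\sigma_{jk})_k$.

We claim that $\sigma_j$ is uniform and independent of $z_j^N$, up to a total variation error whose average over $\Psi$ is exponentially small. Fix a small $\varepsilon>0$. Discard the sequences for which, for some nonempty $\mathcal A$,

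$$\Pr(t_{j\mathcal A}^N|z_j^N)>e^{-N(H(t_{j\mathcal A}|z_j)-\varepsilon)}.$$

By the Chernoff bound, they have exponentially small probability.

Let $b_k$ be the number of possible values of $\sigma_{jk}$. Two tuples that agree exactly in the components $\mathcal A$ have equal hashes with probability $\prod_{k\in\mathcal K_j\setminus\mathcal A}b_k^{-1}$. Compare the remaining hash measure, given $z_j^N$, with the uniform measure of the same mass. By Cauchy–Schwarz, their expected squared $\ell_1$ distance is at most

$$\sum_{\mathcal A\ne\emptyset}\Big(\prod_{k\in\mathcal A}b_k\Big)e^{-N(H(t_{j\mathcal A}|z_j)-\varepsilon)}.$$

This is exponentially small by (22), which proves the claim.

Variables with index greater than $j$ are independent of $(\sigma_j,z_j^N)$. Together with $z_j^N$, they determine $Z$ and all later hashes. Applying the claim for $j=0,1,\dots$ shows that all the hashes are jointly uniform and independent of $Z$, up to an exponentially small error.

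*The code.* Draw independent uniform dithers $c_{jk}$. Encoder $j$ sets its target for $\sigma_{jk}$ to $c_{jk}+(M_k,0)$ if it carries $M_k$, and to $c_{jk}$ otherwise. It samples $x_j^N$ from the conditional law given these targets. If the targets have probability zero, it sends zero.

The targets are uniform and independent of $M$. The resulting law is therefore exponentially close to that of the i.i.d. system, with $M$ drawn independently and the dithers recovered from $M$ and the hashes. In particular, $Z$ is exponentially close to independent of the messages and dithers.

By linearity,

$$\Psi_kt_k^N=\sum_jc_{jk}+(M_k,0).$$

Receiver $k$ knows the lower block of this vector. It searches for a matching sequence among those with conditional probability at least $e^{-N(H(t_k|\bar y_k)+\varepsilon)}$ given its output. Since $R_k'>H(t_k|\bar y_k)$, the law of large numbers and a union bound show that it recovers $t_k^N$ with vanishing error probability. The upper block then gives $M_k$.

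Finally, encoder $j$ sends zero whenever $\|x_j^N\|^2>N(\mathbb E\|x_j\|^2+1)$, an event of exponentially small probability. The total energy per symbol is then bounded, and it converges in probability to $\mathbb E\|\bar x\|^2<P$.

By Markov's inequality, we can fix matrices and dithers for which the power constraint holds, the error probability vanishes, and the total variation leakage is exponentially small. There are only exponentially many messages, so [22, Lemma 1] shows that the unnormalized mutual information leakage also vanishes. ∎
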